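# Convergence times of the Gibbs sampler under converging targets: a proof without coupling

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of a theorem of Roberts and Sahu (2001) on the deterministic scan Gibbs sampler. Suppose that a sequence of target densities converges point-wise to a probability density, that the full conditional densities converge too, and that the limiting sampler has a positive transition density. The theorem states that, from almost every starting point, the total variation convergence times eventually agree with that of the limiting sampler to within one iteration. The original proof couples all the samplers on one probability space. We observe instead that the density of a finite run is a product of full conditionals, so that Scheffé's lemma applies to it directly. Two examples show that the bounds are attained and that convergence of the conditionals cannot simply be omitted.

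KEY WORDS: Burn-in; Full conditional density; Markov chain Monte Carlo; Scheffé's lemma; Total variation distance.

## 1 Introduction

The Gibbs sampler is well understood for Gaussian targets, and many posterior distributions are nearly Gaussian when data are plentiful. It is therefore tempting to choose the burn-in for a posterior by studying its Gaussian limit. Theorem 1 of Roberts and Sahu (2001) supports this practice, provided the full conditionals converge along with the targets. The purpose of this article is to prove that theorem, with its hypotheses and conclusion intact, from Fubini's theorem and dominated convergence.

The original proof rests on a coupling in which, over any finite stretch of time, the path of the $n$th sampler coincides with that of the limiting sampler for all sufficiently large $n$. For its construction the reader is referred to Jacka and Roberts (1997) and Roberts *et al.* (1998). The existence of such couplings is closely tied to point-wise convergence of densities, see e.g. Thorisson (2000).

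For the Gibbs sampler, however, point-wise convergence of the path densities can be read off from a formula, and Scheffé's (1947) lemma turns it into the required total variation convergence. The original proof already needs this lemma, implicitly, to pass from point-wise to total variation convergence of the targets. Applying it a second time removes the coupling altogether, and no other tool is brought in to replace it.

Several later articles treat related questions. Kamatani (2014) proves by induction that the finite dimensional laws of stationary chains converge in total variation when the laws of two successive states do. Ascolani and Zanella (2024) require only total variation convergence of the targets, but work with warm starts, which excludes a fixed starting point. Caprio and Johansen (2023) compare two-stage Gibbs kernels quantitatively by differentiating with respect to the target. These results have different hypotheses and conclusions, and we know of no earlier proof of the present theorem other than the original one.

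The ingredients used here are classical. The passage from distances to times by the triangle inequality follows Roberts and Sahu. The strict contraction in the last paragraph of our proof is the familiar argument behind the ergodic coefficient of Dobrushin (1956).

The article is arranged as follows. Section 2 sets out the notation and the two elementary facts on which the method rests. Section 3 contains two examples, neither of which is needed for the proof. The theorem is stated and proved in Section 4, and Section 5 closes with some remarks.

## 2 Proposed Methodology

### 2.1 Transition Density

Let $\pi$ be a probability density on $\mathbb{R}^k$, and write $\mathbf{x}_{-i}$ for the coordinates of $\mathbf{x}$ other than $x_i$. The full conditionals are

$$\pi^{(i)}(x_i\mid \mathbf{x}_{-i})=\frac{\pi(\mathbf{x})}{\int_{\mathbb{R}}\pi(\mathbf{x})\,dx_i},\qquad 1\le i\le k.$$

Where the denominator is $0$ or $\infty$, any jointly measurable choice of probability density may be made. The Gibbs kernel $P$, which updates the coordinates in turn, satisfies $\pi P=\pi$ and has the transition density

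$$p(\mathbf{x},\mathbf{y})=\prod_{i=1}^k\pi^{(i)}(y_i\mid y_1,\ldots,y_{i-1},x_{i+1},\ldots,x_k), \tag{1}$$

see e.g. Roberts and Smith (1994). For a sequence of targets $\pi_n$, the corresponding objects are denoted by $\pi_n^{(i)}$, $P_n$ and $p_n$.

### 2.2 Convergence Times

Let $\|\cdot\|$ denote the total variation norm, normalized to equal the $L^1$ norm on densities. For a starting point $\mathbf{x}$ and $t=0,1,2,\ldots$, put

$$d(t)=\|P^t(\mathbf{x},\cdot)-\pi\|,\qquad d_n(t)=\|P_n^t(\mathbf{x},\cdot)-\pi_n\|.$$

For an accuracy $\epsilon>0$ the convergence times are

$$T=\min\{t: d(t)<\epsilon\},\qquad S=\min\{t:d(t)\le\epsilon\},\qquad T_n=\min\{t:d_n(t)<\epsilon\}.$$

We set $\min\emptyset=\infty$, so that no ergodic theorem is needed to define them.

### 2.3 Convergence of Densities

Scheffé's lemma states that if $f_n$ and $f$ are probability densities and $f_n\to f$ almost everywhere, then $\|f_n-f\|\to0$. Indeed, $f_n-f$ integrates to zero and $0\le (f-f_n)^+\le f$, so dominated convergence gives

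$$\|f_n-f\|=2\int(f-f_n)^+\longrightarrow 0. \tag{2}$$

Our method is to apply (2) to the joint density of the first $t$ iterates, which by (1) is an explicit product.

## 3 Examples

### 3.1 Bivariate Normal Example

This example shows that $T_n$ may oscillate between $S$ and $T$. Let $\pi$ and $\pi_n$ be bivariate normal with standard margins and correlations $r,r_n\in(0,1)$, where $r_n\to r$. Fix any starting point $\mathbf{x}$.

After $t\geq1$ iterations of $P$ the first coordinate has law $N(r^{2t-1}x_2,\,1-r^{4t-2})$, and the second has the correct conditional law given the first. Hence

$$d(t)=D(r^{2t-1}),\qquad\text{where } D(a)=\|N(ax_2,1-a^2)-N(0,1)\|,$$

and similarly $d_n(t)=D(r_n^{2t-1})$.

For $0<c<1$, the kernel $z\mapsto N(cz,1-c^2)$ preserves $N(0,1)$, has a positive density, and changes the parameter $a$ to $ca$. The last paragraph of the proof in Section 4 therefore gives $D(ca)<D(a)$, so $D$ is strictly increasing on $(0,1)$.

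Take $\epsilon=D(r)$, so that $S=1$ and $T=2$. Then $T_n=1$ if $r_n<r$, while $T_n=2$ if $r_n^3<r<r_n$. If $r_n$ alternates about $r$, we obtain $\liminf T_n=S=T-1$ and $\limsup T_n=T$.

### 3.2 Moving Interval Example

Roberts and Sahu point out that convergence of the targets does not force convergence of the kernels, and Ascolani and Zanella (2024) give an example. The following use of the textbook moving interval construction shows that the conclusion about convergence times can then fail at every starting point.

Let $\pi(\mathbf{x})=\phi(x_1)\phi(x_2)$, with $\phi$ the standard normal density. Then $T=1$ for every $\mathbf{x}$ and every $0<\epsilon<2$.

Put $w_n=(n+1)^{-1/2}$. Since $\sum w_n^2=\infty$, there are intervals $I_n$ of length $w_n^2$ which cover each real number infinitely often. Choose continuous densities $h_n$ with $h_n\ge 1/(2w_n^2)$ on $I_n$, and a continuous density $u$ supported in $[0,1]$. Define

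$$\pi_n(\mathbf{x})=(1-w_n)\,\pi(\mathbf{x})+w_n\,u(x_1-n)\,h_n(x_2).$$

These densities are positive and continuous, and they converge to $\pi$ everywhere.

If $x_2\in I_n$, one iteration of $P_n$ places the first coordinate in $[n,\infty)$ with probability at least

$$\frac{w_nh_n(x_2)}{\phi(x_2)+w_nh_n(x_2)}\ge\frac{1}{1+2w_n}.$$

The probability of this event under $\pi_n$ tends to zero. Thus $d_n(1)\to2$ along the indices with $x_2\in I_n$, and $\limsup T_n\ge2>T$ for every $\mathbf{x}$.

## 4 Theoretical Justification

As in Roberts and Sahu (2001), the limit $\pi$ is a probability density on $\mathbb{R}^k$ whose Gibbs sampler has a positive transition density $p$. Their remaining conditions are the following.

(A1) Each $\pi_n$ is a positive continuous probability density on $\mathbb{R}^k$.

(A2) $\pi_n\to\pi$ point-wise.

(A3) For each $i$ and almost every $\mathbf{x}_{-i}$, we have $\pi_n^{(i)}(\cdot\mid\mathbf{x}_{-i})\to\pi^{(i)}(\cdot\mid\mathbf{x}_{-i})$ point-wise and in $L^1$.

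**Theorem 1** (Roberts and Sahu, 2001) *Let $\pi$ be a probability density with $p>0$, and assume (A1)–(A3). Then for almost every $\mathbf{x}\in\mathbb{R}^k$, simultaneously for all $\epsilon>0$,*

$$T-1\le S\le\liminf_{n\to\infty}T_n\le\limsup_{n\to\infty}T_n\le T.$$

**Proof:** By (A3) and Fubini's theorem, $\pi_n^{(i)}\to\pi^{(i)}$ almost everywhere on $\mathbb{R}^k$. Each factor in (1) is one of these functions evaluated at $k$ of the $2k$ coordinates, so $p_n\to p$ almost everywhere on $\mathbb{R}^{2k}$. By Fubini's theorem again, almost every $\mathbf{x}$ satisfies

$$p_n(\mathbf{x},\mathbf{y})\to p(\mathbf{x},\mathbf{y})\quad\text{for almost every }\mathbf{y}. \tag{3}$$

Fix such an $\mathbf{x}$, and let $t\ge1$. The first $t$ iterates of $P_n$ have joint density

$$q_n=p_n(\mathbf{x},\mathbf{y}^{(1)})\,p_n(\mathbf{y}^{(1)},\mathbf{y}^{(2)})\cdots p_n(\mathbf{y}^{(t-1)},\mathbf{y}^{(t)}).$$

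Factor by factor, this converges almost everywhere on $\mathbb{R}^{kt}$ to the corresponding density $q$ for $P$. Integrating out the first $t-1$ iterates cannot increase an $L^1$ distance, so the triangle inequality and Scheffé's lemma (2) give

$$|d_n(t)-d(t)|\le\|q_n-q\|+\|\pi_n-\pi\|\longrightarrow0. \tag{4}$$

Also $d_n(0)=d(0)=2$.

If $T$ is finite, then $d(T)<\epsilon$, so $d_n(T)<\epsilon$ for all large $n$. Hence $\limsup T_n\le T$. For any integer $m\le S$, the finitely many inequalities $d(t)>\epsilon$, $t<m$, likewise hold for $d_n$ once $n$ is large, and then $T_n\ge m$. Hence $\liminf T_n\ge S$.

Finally, suppose that $T>S$, so that $d(S)=\epsilon$. The signed measure $\nu=P^S(\mathbf{x},\cdot)-\pi$ is non-zero and has total mass zero, so its positive and negative parts $\nu^\pm$ are both non-zero. Since $p>0$, the densities $g^\pm(\mathbf{y})=\int p(\mathbf{z},\mathbf{y})\,\nu^\pm(d\mathbf{z})$ of $\nu^\pm P$ are both strictly positive. Using $\pi P=\pi$,

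$$d(S+1)=\|\nu P\|=\int|g^+-g^-|<\int(g^++g^-)=\|\nu\|=\epsilon.$$

Thus $T\le S+1$. □

The last paragraph supplies a detail passed over in the original, where $T-1\le S$ is attributed to the monotone convergence of $d(t)$ to zero. What is required is that the decrease be strict.

The argument is the same if the times are counted from $t=1$. It also covers the case where $p$ is positive only almost everywhere. One then adds to (3) the requirement that $p(\mathbf{x},\cdot)>0$ almost everywhere. Each of $\nu^\pm$ is either absolutely continuous or the point mass at $\mathbf{x}$, so $g^\pm>0$ almost everywhere, which suffices.

## 5 Discussion

All the asymptotic content of the theorem lies in (4). The proof needs no coupling, no induction on the number of iterations, and no convergence theorem for Markov chains. It also identifies the admissible starting points, namely those satisfying (3).

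We did not use the continuity or positivity in (A1), or the $L^1$ convergence in (A3), and the point-wise limits need only hold almost everywhere. The same proof therefore applies to any fixed updating order, and to blocked samplers when (A3) is assumed for the block conditionals.

Like the original, the result is qualitative. It does not say how large $n$ must be for a given starting point and accuracy, and it makes no assertion about geometric rates of convergence, which depend on the behavior of $d_n(t)$ as $t\to\infty$ with $n$ fixed.
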